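# A Sum Rule for Tangent Excess over All KKT Points of a Nonconvex QCQP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Persistent difference-of-convex (DC) corrections give exact model minimization the local factor $\kappa/(1+\kappa)$ at a regular minimizer of a quadratically constrained quadratic program (QCQP). The tangent excess $\kappa$ can be arbitrarily large. We ask how much excess all Karush–Kuhn–Tucker (KKT) points can carry together. A determinant $\Delta$, equal at a minimizer to the product of $1+\kappa_j$ over the tangent modes, is the Jacobian of an injective map into the data of convex programs. This gives an exact sum rule.

Consider $m$ quadratic inequalities over a regular convex subset of the unit ball, with corrections of joint rank $r$ and joint Frobenius norm $F$. Perturb the affine parts of the objective and of these inequalities by independent Gaussians of variance $\sigma^2$. The expected sum of $\Delta$ over all KKT points is then at most $(1+16F/(\sigma r))^r$. With $2F$ in place of $F$, this also bounds the expected number of KKT points. Neither bound involves the dimension, the multipliers or the convex data. A second estimate involves the dimension, but has a base that is polylogarithmic in $m$. For large $F/(\sigma r)$, examples show that the first bound is optimal up to the constant in its base.

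**Keywords:** nonconvex QCQP, difference of convex programming, tangent excess, smoothed analysis, Wills functional

**MSC Classification:** 90C26, 90C20, 90C31, 60G15

## 1 Introduction

Componentwise convexification has a separate cost at every local minimizer. Akoa [1] measures this cost by the tangent excess $\kappa$, the largest tangent ratio of multiplier-weighted correction to Lagrangian curvature. He shows that negatively curved components force an excess, and that every positive value occurs.

A persistent correction is chosen once and serves all minimizers of the problem. We ask whether it limits their combined excess. For a single instance it does not, since both $\kappa$ and the number of minimizers are unbounded even for a rank-one correction. The corrections remain valid, however, when the affine parts of the components change. On average over such changes, all KKT points share one finite budget.

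Let $\kappa_1,\kappa_2,\dots$ be the eigenvalues of the weighted correction relative to the reduced Lagrangian Hessian at a local minimizer. For a QCQP over a regular convex set in the unit ball of $\mathbb R^n$, with Gaussian affine perturbations of size $\sigma$, we prove

$$
\mathbb E\sum_{\text{local minimizers}}\ \prod_j(1+\kappa_j)\ \le\ \Big(1+\frac{8D}{\sigma r}\Big)^{r},\qquad D=\min\big\{2F,\ 8Ln(1+\log(m+1))^{3/2}\big\}.
$$

Here $r$ is the rank of the sum of the corrections, $F$ is their joint Frobenius norm and $L$ is their largest spectral norm.

**The argument at a glance**

1. Send each KKT point, together with the data of its problem, to the data of its convex model.
2. Recover the point by solving that model. The map is therefore injective.
3. Identify the Jacobian of the map with the product above. The multipliers enter only through this Jacobian.
4. Change variables and estimate the remaining Gaussian integral.

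The inequality controls the number of minimizers and their local rates together. It holds for all of them simultaneously, so it applies to whichever one an algorithm selects. At fixed $r$ the bound is polynomial in $F/\sigma$. Exponential dependence on $r$ is necessary, even for the excess of the slowest minimizer alone.

The local factor comes from sensitivity analysis of sequential convex programming [11] and is expressed through $\kappa$ in [1]. Recent work on local DC rates and their acceleration also concerns a given minimizer [2, 15]. Generic nondegeneracy of KKT points is classical [17], but gives no quantitative bound. Algebraic degree bounds count KKT points one active set at a time and can be exponential in $n$ [14]. Smoothed analysis [16] gives quantitative results for the conditioning of linear programs [7] and for low-rank quasi-concave minimization over polytopes [9]. In both cases the constraints are linear. Kac–Rice methods [4] count critical points in specific random ensembles; see, for example, [5]. The closest averaged curvature estimate that we know is that of Hansen and Sokol [8]. They bound the expected divergence of the projection onto a closed set, which involves an inverse reduced Hessian at the global minimizer of a least-squares problem.

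Several ingredients are borrowed. With only the objective corrected, Step 2 is Minty's parametrization [12], and Step 4 is a change of variables of Kac–Rice type. We use the McMullen–Vitale inequality [10, 18], localized by a covering as in Mourtada [13]. Our treatment of inactive constraints follows the spirit of Clarkson and Shor [6]. The contribution is the identification of multiplier-weighted excess as a Jacobian in the presence of nonconvex constraints, the resulting bounds over all KKT points, and the matching examples.

## 2 Perturbed QCQPs and total tangent excess

Let $X\subseteq\{x\in\mathbb R^n:\|x\|\le1\}$ be a nonempty set described by finitely many convex quadratic inequalities and affine equations. We call $X$ *regular* if its active gradients are linearly independent (LICQ) at every point, and we assume this throughout. Boxes, balls and simple polytopes are regular.

Let $q_0,\dots,q_m$ be quadratic polynomials with Hessians $Q_i$. Identify $\theta_i=(a_i,b_i)\in\mathbb R^{n+1}$ with the affine function $\theta_i(x)=a_i^Tx+b_i$. For $\theta=(\theta_0,\dots,\theta_m)$, consider

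$$
\min_{x\in X}\ q_0(x)-\theta_0(x)\quad\text{subject to}\quad q_i(x)-\theta_i(x)\le0\quad(i=1,\dots,m). \tag{$P_\theta$}
$$

The constraints describing $X$ are neither perturbed nor corrected. An infeasible problem has no KKT points and contributes zero to the sums below.

### 2.1 Persistent corrections

Fix matrices $M_i\succeq0$ with $Q_i+M_i\succeq0$, independently of $\theta$. We call such corrections *admissible*. The model at $x$ adds $\frac12(y-x)^TM_i(y-x)$ to component $i$. Put

$$
Y_i(x)=\big(M_ix,\,-\tfrac12x^TM_ix\big),\qquad Y=(Y_0,\dots,Y_m).
$$

Thus $Y_i(x)$ is the affine function tangent to $\frac12y^TM_iy$ at $x$. Define the convex programs

$$
\min_{y\in X}\ q_0(y)+\tfrac12y^TM_0y-\eta_0(y)\quad\text{subject to}\quad q_i(y)+\tfrac12y^TM_iy-\eta_i(y)\le0. \tag{$C_\eta$}
$$

Expanding the square shows that the model of $(P_\theta)$ at $x$ is $(C_\eta)$ with $\eta=\theta+Y(x)$.

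Let $\Pi$ be the orthogonal projector onto the range of $\sum_iM_i$, and assume that its rank $r$ is positive. Set

$$
F=\Big(\sum_i\|M_i\|_F^2\Big)^{1/2},\qquad L=\max_i\|M_i\|,\qquad \ell=1+\log(m+1).
$$

### 2.2 Tangent curvature at a KKT point

Let $x$ be a KKT point satisfying LICQ. Write $H$ for its Lagrangian Hessian and $A$ for the matrix of active gradients, both including the constraints of $X$. Let $Z$ be an orthonormal basis of $\ker A$. With $w_0=1$ and $w_i=\lambda_i$ for $i\ge1$, put

$$
E=\sum_iw_iM_i,\qquad H_T=Z^THZ,\qquad E_T=Z^TEZ.
$$

Admissibility and convexity of the constraints of $X$ give $E\succeq0$ and $H+E\succeq0$.

The point is *nondegenerate* if strict complementarity also holds and $H_T$ is nonsingular. Let $\mathcal K(\theta)$ be the set of these points. Define the *total tangent excess*

$$
\Delta(\theta,x)=\big|\det(I+H_T^{-1}E_T)\big|,
$$

with value one when the tangent space is trivial.

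At a nondegenerate local minimizer, $H_T\succ0$. Let $\kappa_j\ge0$ be the eigenvalues of $H_T^{-1}E_T$, and let $\kappa$ be the largest. By [1, Theorem 5.3], the derivative of the model solution map $\mathcal T$ has the eigenvalues $\kappa_j/(1+\kappa_j)$, its other eigenvalues being zero. Hence

$$
\Delta=\prod_j(1+\kappa_j)=\frac1{\det(I-D\mathcal T(x))}\ \ge\ 1+\kappa. \tag{1}
$$

The following fact is standard; compare [17].

**Lemma 2.1 (Generic nondegeneracy)** *For almost every $\theta$, LICQ holds at every feasible point of $(P_\theta)$ and every KKT point is nondegenerate.*

*Proof* The points of $X$ with a given active set form a smooth manifold. Fix the vectors $a_i$ and a set $I\subseteq\{1,\dots,m\}$. Sard's theorem for the map $(q_i(x)-a_i^Tx)_{i\in I}$ on each such manifold gives LICQ for almost every $b$.

Now fix constraints satisfying LICQ, and an active set. The pairs consisting of a point with that active set and a multiplier vector $\nu$ form an $n$-dimensional manifold. The map $(x,\nu)\mapsto\nabla q_0(x)+A^T\nu$ is regular exactly where $H_T$ is nonsingular. Almost every $a_0$ is a regular value. Almost every $a_0$ also avoids the images of the hypersurfaces on which one multiplier vanishes. There are finitely many active sets, and Fubini's theorem completes the proof. □

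## 3 A sum rule for tangent excess

Let $\mathcal N$ be the set of pairs $(\theta,x)$ with $x\in\mathcal K(\theta)$ and $\Delta(\theta,x)>0$. Define

$$
\Psi(\theta,x)=\theta+Y(x),\qquad \Omega=\Psi(\mathcal N).
$$

**Proposition 3.1 (Tangent excess as a Jacobian)** *If $(\theta,x)\in\mathcal N$, then $x$ is the unique minimizer of $(C_{\Psi(\theta,x)})$. Consequently $\Psi$ is injective on $\mathcal N$. Along a smooth branch $x(\theta)$ of nondegenerate KKT points,*

$$
\big|\det D_\theta[\theta+Y(x(\theta))]\big|=\Delta(\theta,x(\theta)).
$$

*Proof* The model and the original components have equal values and gradients at $x$. Thus $x$ is a KKT point of the model with the same multipliers. Its reduced Hessian $H_T+E_T$ is positive semidefinite, and it is nonsingular because $\Delta>0$. With strict complementarity, this makes $x$ a strict local minimizer of a convex program, hence the unique minimizer. Therefore $\eta=\Psi(\theta,x)$ determines $x$, and then $\theta=\eta-Y(x)$.

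Sylvester's identity gives $\det(I+DY\,Dx)=\det(I_n+Dx\,DY)$. For $v\in\mathbb R^n$, block $i$ of $DY(x)v$ is the affine function

$$
y\longmapsto v^TM_i(y-x).
$$

It has gradient $M_iv$ and vanishes at $x$. Differentiating the active KKT equations in this parameter direction therefore gives

$$
H\dot x+A^T\dot\nu=\sum_iw_iM_iv=Ev,\qquad A\dot x=0.
$$

Hence $Dx\,DY=ZH_T^{-1}Z^TE$. A second use of Sylvester's identity proves the formula. □

The parameter direction in this proof pivots each constraint about $x$. It preserves the constraint values and tilts the Lagrangian by the multiplier-weighted correction. This is why the determinant involves exactly the matrix $E$.

For $\eta\in\Omega$, let $y(\eta)$ be the minimizer of $(C_\eta)$.

**Theorem 3.2 (Sum rule)** *For every nonnegative Borel function $U$,*

$$
\int\sum_{x\in\mathcal K(\theta)}\Delta(\theta,x)\,U(\theta,x)\,d\theta=\int_\Omega U\big(\eta-Y(y(\eta)),\,y(\eta)\big)\,d\eta. \tag{2}
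$$

*In particular, every probability density $\varrho$ on the parameter space satisfies*

$$
\int\sum_{x\in\mathcal K(\theta)}\Delta(\theta,x)\,\varrho(\theta+Y(x))\,d\theta=\int_\Omega\varrho\ \le1.
$$

*Proof* Fix an active set. The solutions of its KKT equations that correspond to points of $\mathcal N$ form a smooth manifold, which is locally a graph over $\theta$ by the implicit function theorem. Thus $\mathcal N$ is a countable disjoint union of Borel subsets of smooth graphs. On each graph, $\Psi$ is injective and has absolute Jacobian $\Delta>0$. Apply the change of variables formula to each piece. The images are disjoint by Proposition 3.1, so summation gives (2). Points with $\Delta=0$ contribute nothing. □

The left side of (2) ranges over all nondegenerate stationary points of nonconvex programs, including saddles. The right side involves one convex solution for each parameter value, and its integrand contains no multiplier or Hessian.

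## 4 Gaussian bounds

From now on, the coordinates of $\theta$ are independent $N(0,\sigma^2)$ variables. For a Borel set $C\subseteq X$, put

$$
S(C)=\mathbb E\sum_{x\in\mathcal K(\theta)\cap C}\Delta(\theta,x).
$$

We use the following inequality of McMullen and Vitale [10, 18]. If $\xi$ is a standard Gaussian vector and $V$ is a nonempty bounded set, then

$$
\mathbb E\exp\sup_{v\in V}\big(\xi^Tv-\tfrac12\|v\|^2\big)\le\exp\mathbb E\sup_{v\in V}\xi^Tv. \tag{3}
$$

Up to scaling, the left side is the Wills functional of $V$.

### 4.1 Local estimates

**Lemma 4.1 (Excess in one cell)** *Let $c\in\operatorname{range}\Pi$ with $\|c\|\le1$, and let $0<\delta\le1$. Suppose that $\|\Pi x-c\|\le\delta$ on $C$. Then*

$$
S(C)\le\exp(2F\delta/\sigma). \tag{4}
$$

*If $3L\delta\sqrt\ell<\sigma$, then also*

$$
S(C)\le\exp(8Ln\ell^{3/2}\delta/\sigma). \tag{5}
$$

*Proof* Assume that $C$ is nonempty, and put $v(x)=(Y(x)-Y(c))/\sigma$. Apply (2) with $U$ equal to the density of $\theta$ times the indicator of $x\in C$. Substituting $\eta=Y(c)+\sigma\xi$ gives

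$$
S(C)\le\mathbb E\exp\sup_{x\in C}\big(\xi^Tv(x)-\tfrac12\|v(x)\|^2\big). \tag{6}
$$

Write $\xi_i=(\alpha_i,\beta_i)$ and $\bar x=\Pi x$. Since $Y(x)=Y(\bar x)$,

$$
\sigma\,\xi^Tv(x)=\Big(\sum_iM_i\alpha_i\Big)^T(\bar x-c)-\tfrac12(\bar x-c)^T\Big(\sum_i\beta_iM_i\Big)(\bar x+c).
$$

This is at most $\delta\|\sum_iM_i\alpha_i\|+\delta\|\sum_i\beta_iM_i\|_F$. Each norm has second moment $F^2$, so

$$
\mathbb E\sup_{x\in C}\xi^Tv(x)\le2F\delta/\sigma. \tag{7}
$$

Now (3) and (6) give (4).

To prove (5), we integrate out the inactive constraints before changing variables. Put

$$
a=L\delta/\sigma,\qquad s=a\delta/2,\qquad \gamma=3a\sqrt\ell<1.
$$

By LICQ, the set $I\subseteq\{1,\dots,m\}$ of active constraints has at most $n$ elements. There are at most $(m+1)^n$ such sets. A subscript $I$ will mean that only the blocks $\{0\}\cup I$ are retained.

*Reduction to one active set.* Apply Theorem 3.2 to the problem with only the constraints in $I$, and substitute $\eta_I=Y_I(c)+\sigma\xi_I$. Let $\mathcal E_I$ be the event that $\eta_I$ lies in the corresponding set $\Omega$, that its minimizer $y_I$ lies in $C$, and that all constraints in $I$ are active there. Define

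$$
R_I=\sup_{x\in C}\big(\xi_I^Tv_I(x)-\tfrac12\|v_I(x)\|^2\big).
$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For a fixed $x$, the value $\theta_i(x)$ has standard deviation $\sigma_x=\sigma\sqrt{1+\|x\|^2}$. Put

$$
u_i(x)=-\frac{q_i(x)+\frac12(x-c)^TM_i(x-c)}{\sigma_x}.
$$

The model of constraint $i$ formed at $c$ holds strictly at $x$ with probability $\Phi(u_i(x))$. For $x\in C$, the original constraint holds strictly with probability at most $\Phi(u_i(x)+s)$. Independence of the blocks gives

$$
S(C)\le\sum_I\mathbb E\Big[\mathbf 1_{\mathcal E_I}\,e^{R_I}\prod_{i\notin I}\Phi(u_i(y_I)+s)\Big]. \tag{8}
$$

Set $\pi_I=\prod_{i\notin I}\Phi(u_i(y_I))$. Then $\mathbb E[\mathbf 1_{\mathcal E_I}\pi_I]$ is the probability that $\mathcal E_I$ occurs and $y_I$ strictly satisfies all other constraints of $(C_{Y(c)+\sigma\xi})$. On that event, the full convex program has a unique minimizer, whose active set is exactly $I$. These events are disjoint, so

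$$
\sum_I\mathbb E[\mathbf 1_{\mathcal E_I}\pi_I]\le1. \tag{9}
$$

*Comparison of the inactive constraints.* For every real $u$,

$$
\frac{\varphi(u)}{\Phi(u)}\le-5\sqrt\ell\,\log\Phi(u)+\frac1{m+1}. \tag{10}
$$

To check this, recall that $\varphi(t)\le(t+1)(1-\Phi(t))$ and $1-\Phi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$.

- For $u<0$, the ratio is at most $|u|+1\le3(\log2+u^2/2)\le-3\log\Phi(u)$.
- For $0\le u\le\sqrt{2\ell}$, it is at most $2(u+1)(1-\Phi(u))\le-5\sqrt\ell\log\Phi(u)$.
- For $u>\sqrt{2\ell}$, it is at most $2\varphi(u)\le e^{-\ell}\le1/(m+1)$.

The function $\log\Phi$ is concave, and $5s\sqrt\ell\le\gamma$. Hence (10) bounds the product in (8) by $e^s\pi_I^{1-\gamma}$. Hölder's inequality, applied jointly to the sum and the expectation, and (9) yield

$$
S(C)\le e^s\Big(\sum_I\mathbb E\,e^{R_I/\gamma}\Big)^{\gamma}. \tag{11}
$$

*The active constraints.* Each block of $v(x)$ has squared norm at most $2a^2$, so $\|v_I(x)\|^2\le4na^2$. The retained corrections have joint Frobenius norm at most $L\sqrt{(n+1)r}\le\sqrt2\,Ln$. By the proof of (7), $\mathbb E\sup_C\xi_I^Tv_I\le3na$. Applying (3) to $v_I/\gamma$ therefore gives

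$$
\mathbb E\,e^{R_I/\gamma}\le\exp\big(3na/\gamma+2na^2/\gamma^2\big).
$$

Substitution in (11) shows that

$$
\log S(C)\le s+\gamma n\ell+3na+2na^2/\gamma\le8na\ell^{3/2}.
$$

This is (5). □

### 4.2 The bound over all KKT points

**Theorem 4.2 (Expected total tangent excess)** *Let $X$ be a regular convex set in the unit ball, let the corrections be admissible, and let $\theta\sim N(0,\sigma^2I)$. With $D=\min\{2F,\,8Ln\ell^{3/2}\}$,*

$$
\mathbb E\sum_{x\in\mathcal K(\theta)}\Delta(\theta,x)\ \le\ \mathcal B:=\Big(1+\frac{8D}{\sigma r}\Big)^r\ \le\ e^{8D/\sigma}. \tag{12}
$$

*Almost surely, this sum includes every KKT point and every local minimizer.*

*Proof* Put $z=D/(\sigma r)$ and $\delta=\min\{1,1/z\}$. If $D=8Ln\ell^{3/2}$, then $3L\delta\sqrt\ell/\sigma\le3r/(8n\ell)<1$. Thus Lemma 4.1 gives $S(C)\le e^{D\delta/\sigma}$ for either value of $D$.

If $z\le1$, take $C=X$ and $c=0$. Then $S(X)\le e^{zr}\le(1+2z)^r$.

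If $z>1$, cover the unit ball of $\operatorname{range}\Pi$ by at most $(1+2/\delta)^r$ balls of radius $\delta$ with centers in that ball. Summing over the corresponding cells gives

$$
S(X)\le\big(e(1+2z)\big)^r\le(1+8z)^r.
$$

The last assertion follows from Lemma 2.1. □

The choice $D=2F$ is dimension-free. For example, a convex objective and $m$ rank-one corrections of norm at most $L$ give the bound $\exp(16L\sqrt m/\sigma)$, whatever their directions. The other choice is useful when there are many more constraints than variables.

## 5 Stationary points and local rates

The assumptions of Theorem 4.2 remain in force.

**Corollary 5.1 (Number of stationary points)** *The expected number of local minimizers is at most $\mathcal B$. So is the expected number of connected components of the feasible set. The expected number of all KKT points is at most $(1+16D/(\sigma r))^r$.*

*Proof* The first assertion follows from (1). The feasible set is compact and semialgebraic, so each of its components contains a local minimizer.

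For the last assertion, use the admissible corrections $2M_i$, which double $D$ and preserve $r$. At a nondegenerate KKT point put $B=H_T+2E_T$, where $E_T$ refers to the original corrections. Then

$$
B-H_T=2E_T\succeq0,\qquad B+H_T=2(H_T+E_T)\succeq0.
$$

A null vector of $B$ would be a null vector of both matrices, and hence of $H_T$. Thus $B\succ0$, and the eigenvalues of $B^{-1}H_T$ lie in $[-1,1]$. The total excess for the doubled corrections is therefore at least one at every nondegenerate KKT point. Apply (12). □

**Corollary 5.2 (Slow modes)** *For $T>0$ and $k\ge1$, the expected number of local minimizers having at least $k$ eigenvalues $\kappa_j\ge T$ is at most $\mathcal B/(1+T)^k$.*

*For $0<\varepsilon<1$, the following statements hold with probability at least $1-\varepsilon$, simultaneously at all local minimizers.*

1. *The spectral factor of the model solution map is at most $1-\varepsilon/\mathcal B$.*
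2. *At most $\log_2(\mathcal B/\varepsilon)$ eigenvalues of its derivative exceed $1/2$.*
3. *Conjugate gradients for a system with matrix $H_T$, preconditioned by $H_T+E_T$, reduce the $H_T$-norm of the error in $k$ steps by at least the factor $(\mathcal B/\varepsilon)^22^{-k}$.*

*Proof* Each minimizer counted in the first assertion contributes at least $(1+T)^k$ to (12). By Markov's inequality, all minimizers satisfy $\Delta\le\mathcal B/\varepsilon$ with probability at least $1-\varepsilon$. Items 1 and 2 then follow from (1).

For item 3 we use the classical treatment of outlying eigenvalues [3]. The preconditioned matrix has eigenvalues $\alpha_j=1/(1+\kappa_j)$. Let $l\le\log_2\Delta$ of them be smaller than $1/2$. For $k\ge l$, the polynomial

$$
(1-t)^{k-l}\prod_{\alpha_j<1/2}(1-t/\alpha_j)
$$

equals one at zero and vanishes at those eigenvalues. On $[1/2,1]$ its modulus is at most $2^{l-k}\Delta\le\Delta^22^{-k}$. For $k<l$ the asserted factor exceeds one, so there is nothing to prove. □

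Thus the reduced Newton equation at any local minimizer can be solved to fixed accuracy in $O(1+D/\sigma+\log(1/\varepsilon))$ preconditioned steps. The bound for the unaccelerated model iteration is exponential in $D/\sigma$.

Quadratic equalities can be retained with their signed curvature, as in [1]. They then contribute to $H$ but not to $E$.

**Corollary 5.3 (Quadratic equalities)** *Suppose that $p$ of the $m$ perturbed constraints are imposed as equalities. For these components choose $M_i\succeq\pm Q_i$, and include these matrices in $r$, $F$ and $L$. Then the expected sum of $\Delta$ over local minimizers is at most $2^p\mathcal B$. The expected number of KKT points is at most $2^p(1+16D/(\sigma r))^r$.*

*Proof* Replace each equality by one of its two inequalities. This gives $2^p$ problems covered by Theorem 4.2, since the Gaussian law is symmetric. By Lemma 2.1 for these problems, LICQ holds almost surely at all feasible points of the equality problem.

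A KKT point of the equality problem is a KKT point for the choice matching the signs of its multipliers $\nu_i$. It is therefore almost surely nondegenerate, and it has the same tangent space and the same $H_T$ in both problems. Passing to the inequality problem adds $\sum_i|\nu_i|M_i\succeq0$ to $E$. This cannot decrease $\Delta$ when $H_T\succ0$. Sum (12) and Corollary 5.1 over the sign choices. □

## 6 Sharpness and the role of the perturbation

### 6.1 Many minimizers and one very slow minimizer

The following examples have a convex objective and concave constraints. Their excess is forced in the sense of [1, Theorem 2.1]. For every nonzero tangent $v$, all admissible corrections satisfy

$$
\kappa\ge\frac{\sum_iw_i[-v^TQ_iv]_+}{v^THv}, \tag{13}
$$

because $v^TM_iv\ge[-v^TQ_iv]_+$.

**Theorem 6.1 (A matching lower bound)** *Let $r,m\ge1$ and $N\ge3$ be integers, let $u\ge2$, and let $\sigma>0$. There is a problem $(P_\theta)$ on a regular polytope in the unit ball, with admissible corrections of joint rank $r$ and*

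$$
F\le15\,uN\sigma r,
$$

*for which the following holds with probability at least $\frac13(1-e^{-u^2/2})^{r-1}$. The problem has at least $N^{r-1}$ nondegenerate local minimizers, and at one of them every admissible choice of corrections has $\kappa\ge4uN^r$.*

*Proof* Put

$$
k=r-1,\qquad \rho=\frac1{2\sqrt r},\qquad h=\frac\rho N,\qquad \tau=\sigma\sqrt{m+1},\qquad \mu=\frac{5u\tau}h,\qquad \epsilon=\frac{\tau}{\rho N^{k}}.
$$

Let $\mathcal P$ be the polygon with vertices $(lh,l^2h^2)$, $l=0,\dots,N-1$. The variables are

$$
y\in[-\rho,\rho],\qquad (s_j,t_j)\in\mathcal P\quad(j=1,\dots,k),\qquad z\in\Big[-\frac1{2\sqrt m},\frac1{2\sqrt m}\Big]^m.
$$

This product $X$ is regular and lies in the unit ball. Define $\chi(s)=(\tau/h)\sum_jN^{-j}s_j$. For a large constant $\Gamma$, take

$$
\begin{aligned}
q_0&=\Gamma\sum_iz_i+\frac\mu2\sum_jt_j+\frac{\mu+\epsilon}2\Big(y-\frac{\chi(s)}{\mu+\epsilon}\Big)^2,\\
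q_i&=-\frac\mu{2m}\big(y^2+\|s\|^2\big)-\Gamma z_i\qquad(i=1,\dots,m).
\end{aligned}
$$

Let $\Pi$ project onto $(y,s)$. The corrections $M_0=0$ and $M_i=(\mu/m)\Pi$ are admissible, and

$$
F=\mu\sqrt{r/m}=10\,uN\sigma r\sqrt{(m+1)/m}\le15\,uN\sigma r.
$$

*Elimination of $z$.* Fix $\theta$ and let $\Gamma\to\infty$. Imposing the $m$ perturbed constraints as equations determines $z$, and $z\to0$ uniformly in the other variables. Stationarity in $z$ determines multipliers $\lambda_i$ that do not depend on the point and tend to one. With these multipliers, the Lagrangian of the $m$ constraints is independent of $z$. Up to an additive constant, its coefficients converge to those of

$$
\psi=\frac\mu2\sum_j(t_j-s_j^2)+\frac{\mu+\epsilon}2\Big(y-\frac{\chi(s)}{\mu+\epsilon}\Big)^2-\frac\mu2y^2-\zeta_yy-\sum_j\zeta_j^T(s_j,t_j).
$$

Here $\zeta$ is the $(y,s,t)$ part of $\sum_{i=0}^ma_i$, so its coordinates are independent $N(0,\tau^2)$ variables. Every nondegenerate local minimizer of $\psi$ on $[-\rho,\rho]\times\mathcal P^k$ therefore gives one of $(P_\theta)$ for all large $\Gamma$.

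Consider the event

$$
-\tau<\zeta_y<0,\qquad \|\zeta_j\|<u\tau\quad(j=1,\dots,k). \tag{14}
$$

Its probability is strictly greater than $\frac13(1-e^{-u^2/2})^k$.

*The minimizers.* Place each $(s_j,t_j)$ at a vertex. Then $\chi(s)$ ranges over $\tau N^{-k}\{0,\dots,N^k-1\}$. Consider the vector from vertex $l$ to another vertex $l'$ in polygon $j$, and put $d=|l'-l|h\ge h$. This vector has length at most $\sqrt2\,d$.

The first term of $\psi$ has derivative $\mu d^2/2\ge\frac52u\tau d$ along it. Since $|y-\chi/(\mu+\epsilon)|\le2\rho$ and $\partial\chi/\partial s_j\le\tau/\rho$, the second term has derivative of modulus at most $2\tau d$. The noise contributes at most $\sqrt2\,u\tau d$. For $u\ge2$ we have $2+\sqrt2\,u<\frac52u$, so the total derivative is strictly positive.

Moreover,

$$
\partial_y\psi=\epsilon y-\chi(s)-\zeta_y.
$$

Let $y$ be the projection of $(\chi(s)+\zeta_y)/\epsilon$ onto $[-\rho,\rho]$. Outside a null set, each of the $N^k$ vertex choices then gives a nondegenerate local minimizer.

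*The slow minimizer.* On (14), some vertex choice has $|\chi(s)+\zeta_y|<\tau N^{-k}=\epsilon\rho$. Its coordinate $y$ is interior. The tangent space of the corresponding minimizer of $(P_\theta)$ is spanned by a vector $v$ with $v_y=1$ and $v_s=v_t=0$. As $\Gamma\to\infty$, the denominator in (13) tends to $\epsilon$ and the numerator tends to $\mu$. Their ratio tends to $\mu/\epsilon=5uN^r$.

Thus the conclusions hold for all large $\Gamma$ at almost every $\theta$ in (14). Fatou's lemma gives one finite $\Gamma$ for which they hold with the stated probability. □

For $u=2$ we have $F\le30N\sigma r$. Theorems 4.2 and 6.1 then give

$$
(4N/5)^r\ \le\ \mathbb E\max_{\text{local minimizers}}\kappa\ \le\ \mathbb E\sum_{x\in\mathcal K(\theta)}\Delta\ \le\ (481N)^r.
$$

Hence the bound with $D=2F$ has the correct exponent and the correct order of base for every $r$ and $m\ge1$, once $F/(\sigma r)\ge90$. The choice $u=2\sqrt{1+\log r}$ gives the conclusion of Theorem 6.1 with probability at least $1/4$.

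Deleting $y$ and the squared term in $q_0$, and using $r$ polygons, gives $N^r$ local minimizers with probability at least $(4/5)^r$ when $u=2$. The counting bounds in Corollary 5.1 are therefore sharp in the same sense.

### 6.2 Perturbing only the objective

The constraints must be perturbed as well. On $X=[-\frac12,\frac12]^3$, with $0<\epsilon\le1$, consider

$$
\min\ \tfrac12x_1^2-x_3-a^Tx\quad\text{subject to}\quad g_\pm(x)=\pm\big(x_2-\tfrac12x_1^2\big)+\epsilon x_3\le0.
$$

Only $g_+$ needs a correction, and one may take $r=F=1$. Whenever $\|a\|_\infty\le1/4$, the point

$$
x_1=\frac{a_1}{1-a_2},\qquad x_2=\tfrac12x_1^2,\qquad x_3=0
$$

is a nondegenerate local minimizer. Its multipliers are $\lambda_\pm=\frac12\big((1+a_3)/\epsilon\pm a_2\big)\ge1/(4\epsilon)$. Its tangent is spanned by $v=(1,x_1,0)$, and $v^THv=1-a_2\le5/4$.

By (13), $\kappa\ge1/(5\epsilon)$ on an event whose probability does not depend on $\epsilon$. No bound in terms of $n$, $m$, $F$ and $\sigma$ can therefore hold for objective perturbations alone.

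## 7 Discussion and conclusion

Total tangent excess is the factor by which volume changes when the data of a nonconvex program are replaced by the data of its convex model. A convex model determines its solution, so different KKT points occupy disjoint parts of the model data. The sum rule expresses this fact.

Under Gaussian affine perturbations, it gives one bound for the number of local minimizers, their spectral factors and their numbers of slow modes. The examples show that, up to the constant in the base, this bound can be reached through many minimizers or through a single very slow one.

The rate statements concern the derivative of the exact model solution map and the reduced linear system at a minimizer. They do not bound the radius of local convergence or the work needed to enter that neighborhood. We do not claim that the factor $n\ell^{3/2}$ in Theorem 4.2 or the factor $2^p$ in Corollary 5.3 is optimal.
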